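# THE CRITICAL CALDERÓN–ZYGMUND EXPONENT FOR IMPULSE CONTROL OF MULTIDIMENSIONAL DIFFUSION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nondegenerate diffusion and a Lipschitz running cost, the value function of impulse control lies in $W^{2,p}_{\rm loc}$ for every finite $p$ [X. Guo and G. Wu, *SIAM J. Control Optim.*, 48 (2009), pp. 594–617]. We keep the other hypotheses of that result and ask what remains if the running cost is only locally bounded, and uniformly continuous near infinity. Let $A$ be the diffusion matrix, and let $\kappa$ be the supremum over $x,y$ of the ratio of the extreme eigenvalues of $A(x)^{-1}A(y)$. In every dimension $n\ge2$, and for every such diffusion, $W^{2,p}_{\rm loc}$ regularity holds for $p<2\sqrt\kappa/(\sqrt\kappa-1)$. For each $p$ above this exponent it fails for some continuous running cost and some Lipschitz transaction cost. With fixed plus proportional transaction costs all finite exponents are allowed in the plane, but failure can occur from dimension three on. Smooth fit persists in all these cases.

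**Key words.** stochastic impulse control, quasi-variational inequality, Calderón–Zygmund estimate, smooth fit, Riesz transform, laminate

**AMS subject classifications.** 49N25, 49N60, 35J86, 42B37

## 1. Introduction.

Let $X$ be a diffusion in $\mathbb R^n$ which a controller may displace by vectors $\xi_i$ at stopping times $\tau_i$:

$$X(t)=x+\int_0^t\mu(X(s))\,ds+\int_0^t\sigma(X(s))\,dW(s)+\sum_{\tau_i\le t}\xi_i. \tag{1.1}$$

Given a running cost $f$, a transaction cost $B$, and a discount rate $r$, the policy $V=(\tau_1,\xi_1;\tau_2,\xi_2;\dots)$ costs

$$J_x[V]=\mathbb E_x\Big(\int_0^\infty e^{-rt}f(X(t))\,dt+\sum_ie^{-r\tau_i}B(\xi_i)\Big). \tag{1.2}$$

We study the second derivatives of the value function $u(x)=\inf_VJ_x[V]$.

The regularity theory began with nonnegative impulses in a bounded domain [6]. Joly, Mosco, and Troianiello [20] obtained second order regularity from dual estimates, a method that exploits translation invariance of the generator. Caffarelli and Friedman [9] treated variable coefficients and regular data. Frehse and Mosco [15] obtained regularity of lower order from one-sided conditions on the obstacle, and $C^{1,1}$ estimates are given in [19]. For impulses in all directions and Lipschitz $f$, Guo and Wu [18] proved that $u\in W^{2,p}_{\rm loc}(\mathbb R^n)$ for all $p<\infty$, and deduced the smooth-fit property $u\in C^1$ by Sobolev embedding. Their theorem has been extended to jump diffusions [12, 5], still with Lipschitz $f$, and to a finite horizon [11]. First order results for semiconvex value functions of possibly degenerate problems appear in [14].

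The hypothesis and the conclusion of [18] come from different parts of elliptic theory. The Lipschitz condition is used to apply Schauder estimates at the points where impulses land. The conclusion is of Calderón–Zygmund type. For a linear equation, or for optimal stopping with a smooth payoff, that conclusion requires only that $f$ be locally bounded. Is the same true for impulse control? The question covers natural costs, such as a penalty charged while the state is outside a prescribed set. We have not found it addressed for variable coefficients.

**Our work.** The answer is negative unless the diffusion matrix $A=\frac12\sigma\sigma^{\mathsf T}$ is a scalar function times a constant matrix. Under assumptions (A1)–(A4) below, we determine the range of $p$ up to its endpoint. An optimal impulse from $x$ to $y$ carries the exponent

$$p(x,y)=\frac{2\sqrt\kappa}{\sqrt\kappa-1},\qquad \kappa=\frac{\lambda_{\max}(A(x)^{-1}A(y))}{\lambda_{\min}(A(x)^{-1}A(y))}.$$

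Near $x$, the value function is in $W^{2,p}$ if $p<p(x,y)$ for every optimal destination $y$ (Theorem 3.1). Conversely, given the diffusion, two points $x,y$, and $p>p(x,y)$, we construct a continuous $f$ and a Lipschitz $B$ for which $u\notin W^{2,p}$ near $x$ (Theorem 4.1). For fixed plus proportional costs, only the restrictions of the two quadratic forms to $(y-x)^\perp$ matter. Nothing is then lost when $n=2$, whereas for $n\ge3$ there are counterexamples with $B(\xi)=K+\sum k_i|\xi_i|$. The Sobolev embedding may therefore be unavailable, but smooth fit still holds (Theorem 3.5).

The reason is that, in the action region, $u$ is a subsolution for the matrix $A(x)$ and a supersolution for the matrix $A(y)$, up to lower order terms. Smoothness of $A$ does not make these matrices close, because $y$ is far from $x$. The problem thus behaves like an equation with measurable coefficients. Indeed, $p(x,y)$ is the critical exponent for planar equations with measurable coefficients and ellipticity ratio $\sqrt\kappa$ [2, 1].

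We borrow two tools: the sharp bound for second order Riesz transforms that follows from Burkholder's inequality [8, 22, 3, 4], and staircase laminates [13, 1]. The link between these tools is studied in [7]. The new steps are a decoupling of the different destinations (Remark 1) and the realization of a laminate inside a value function (Remark 2).

## 2. Formulation and assumptions.

**2.1. Model formulation.** We take $n\ge2$ and use the filtration of the Brownian motion $W$. A policy is admissible if $\tau_1\le\tau_2\le\cdots$ are stopping times with values in $[0,\infty]$, $\tau_i\to\infty$ almost surely, and each $\xi_i$ is $\mathcal F_{\tau_i}$-measurable. With $a:Y=\operatorname{tr}(aY)$, put

$$\mathcal L\varphi=-A:D^2\varphi-\mu\cdot D\varphi+r\varphi,\qquad \mathcal M\varphi(x)=\inf_{\xi\in\mathbb R^n}\big(\varphi(x+\xi)+B(\xi)\big).$$

The continuation region is $\mathcal C=\{u<\mathcal Mu\}$ and the action region is $\mathcal A=\{u=\mathcal Mu\}$. The set of minimizers in $\mathcal Mu(x)$ is denoted by $\Xi(x)$.

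**2.2. Assumptions and notations.** The following conditions are in force throughout.

(A1) $\mu$ and $\sigma$ are Lipschitz with constants $C_\mu,C_\sigma$, $\sigma$ is locally $C^{1,1}$, and $A\ge cI$ for some $c>0$.

(A2) $f\ge0$ is Borel, locally bounded, and uniformly continuous outside some ball.

(A3) $\inf B=K>0$, $B$ is continuous on $\mathbb R^n\setminus\{0\}$, $B(\xi)\to\infty$ as $|\xi|\to\infty$, and $B(\xi)+B(\xi')\ge B(\xi+\xi')+K$.

(A4) $r>2C_\mu+C_\sigma^2$.

These are the hypotheses of [18, Theorem 4.2], with (A2) in place of Lipschitz continuity.

Open balls are written $\mathbb B_\rho(x)$, with $\mathbb B_\rho=\mathbb B_\rho(0)$, and $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Cutoff functions are smooth with values in $[0,1]$. For positive definite matrices $a,b$ and a subspace $E\neq\{0\}$, let

$$\kappa_E(a,b)=\max_{e\in E\setminus0}\frac{be\cdot e}{ae\cdot e}\Big/\min_{e\in E\setminus0}\frac{be\cdot e}{ae\cdot e},\qquad \kappa(a,b)=\kappa_{\mathbb R^n}(a,b).$$

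Set $p_*(\kappa)=2\sqrt\kappa/(\sqrt\kappa-1)$, with $p_*(1)=\infty$ and $p_*(\infty)=2$. For $x\ne y$ define

$$p(x,y)=p_*\big(\kappa(A(x),A(y))\big),\qquad p^\perp(x,y)=p_*\big(\kappa_{(y-x)^\perp}(A(x),A(y))\big).$$

Then $2<p(x,y)\le p^\perp(x,y)$, and $p^\perp\equiv\infty$ when $n=2$.

**2.3. Preliminary results.** Our starting point is the Lipschitz case.

**PROPOSITION 2.1** ([18, Lemmas 2.1, 2.3, 4.1 and Theorems 3.2, 4.2]). *If $f$ is Lipschitz, then $u$ is Lipschitz, $u\le\mathcal Mu$, $u\in W^{2,q}_{\rm loc}(\mathbb R^n)$ for all $q<\infty$, and $\mathcal Lu\le f$ a.e. Moreover, $u\in C^2(\mathcal C)$ and $\mathcal Lu=f$ in $\mathcal C$.*

Let $f_j$ be the mollification of $f$ at scale $1/j$, which is Lipschitz by (A2). Let $u_j,\mathcal C_j,\mathcal A_j,\Xi_j$ be the corresponding objects. The next lemma is proved in Appendix A.

**LEMMA 2.2** (approximation).

(1) *$u_j\to u$ and $\mathcal Mu_j\to\mathcal Mu$ locally uniformly. The limits are continuous and $u\le\mathcal Mu$. The sets $\Xi_j(x)$ are bounded, uniformly in $j$ and locally uniformly in $x$.*

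(2) *For $x\in\mathcal A$, the set $\Xi(x)$ is nonempty and compact, $0\notin\Xi(x)$, and $u\le\mathcal Mu-K$ on $x+\Xi(x)$. The same holds for each $u_j$.*

(3) *If $x_j\in\mathcal A_j$, $\xi_j\in\Xi_j(x_j)$, and $(x_j,\xi_j)\to(x,\xi)$ along a subsequence, then $x\in\mathcal A$ and $\xi\in\Xi(x)$.*

(4) *Each compact subset of $\mathcal C$ has a neighborhood which lies in $\mathcal C_j$ for large $j$, and on which these $u_j$ are bounded in $W^{2,q}$ for every $q<\infty$. In particular, $u\in W^{2,q}_{\rm loc}(\mathcal C)$.*

We also use the classical theory of the obstacle problem.

**LEMMA 2.3.** *Let $O$ be a ball and $\phi\in L^\infty(O)$. Let $\psi$ be the infimum of a family that is bounded in $C^2$ near $\overline O$. Suppose $\varphi\in\bigcap_{q<\infty}W^{2,q}(O)$ and $\varphi\le\psi$ on $\partial O$. Then there is $g\in\bigcap_{q<\infty}W^{2,q}(O)$ with*

$$\max\{\mathcal Lg-\phi,\ g-\psi\}=0\ \text{ a.e. in }O,\qquad g=\varphi\ \text{ on }\partial O.$$

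*If $w$ is in the same class, $\mathcal Lw\le\phi$, $w\le\psi$, and $w\le\varphi$ on $\partial O$, then $w\le g$.*

Existence follows by penalization [16, Chapter 1]. Since $\psi$ is Lipschitz and semiconcave, its mollifications satisfy $\mathcal L\psi^\varepsilon\ge-C$, which bounds the penalty term. The comparison is the maximum principle on $\{w>g\}$. It shows that changing $\psi$ by at most $\delta$ changes $g$ by at most $\delta$.

The proof of the following standard fact is recalled in Appendix B.

**LEMMA 2.4** (verification). *Let $f$ be bounded and $B$ continuous. Suppose $\hat u$ is bounded, belongs to $W^{2,q}_{\rm loc}$ for all $q<\infty$, and satisfies $\hat u\le\mathcal M\hat u$. If $\mathcal L\hat u\le f$ a.e., with equality a.e. on $\{\hat u<\mathcal M\hat u\}$, then $\hat u=u$.*

## 3. Regularity of the value function.

By Lemma 2.2(4), only points of $\mathcal A$ need attention.

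**THEOREM 3.1** ($W^{2,p}$-regularity). *Let $x_0\in\mathcal A$ and $1\le p<\infty$. Then $u$ is of class $W^{2,p}$ near $x_0$ in each of the following cases:*

(1) *$p<p(x_0,x_0+\xi)$ for all $\xi\in\Xi(x_0)$;*

(2) *$B-K$ is positively homogeneous of degree one, and $p<p^\perp(x_0,x_0+\xi)$ for all $\xi\in\Xi(x_0)$.*

*In particular, $u\in W^{2,2}_{\rm loc}(\mathbb R^n)$. If $n=2$ and $B$ is as in* (2), *then $u\in W^{2,p}_{\rm loc}(\mathbb R^2)$ for all $p<\infty$.*

**3.1. An estimate for two matrices.** The following bound is due to Nazarov and Volberg [22] and Bañuelos and Méndez-Hernández [3]. In this form it is contained in [4, Theorem 1.5].

**LEMMA 3.2.** *Let $2\le p<\infty$, and let $d$ be a real symmetric matrix with eigenvalues in $[-1,1]$. Then $\|d:D^2\varphi\|_{L^p}\le(p-1)\|\Delta\varphi\|_{L^p}$ for all $\varphi\in W^{2,p}(\mathbb R^n)$.*

For positive definite $a,b$ and symmetric $Y$, put

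$$N(Y)=\min_{0\le t\le1}|(ta+(1-t)b):Y|.$$

This is zero if $a:Y$ and $b:Y$ have opposite signs, and equals $\min\{|a:Y|,|b:Y|\}$ otherwise. In particular, for $s\ge0$,

$$N(Y)\le s\quad\text{if }\ |a:Y|\le s,\quad\text{or if }\ a:Y\ge-s\ \text{ and }\ b:Y\le s. \tag{3.1}$$

**LEMMA 3.3.** *Let $2\le p<p_*(\kappa(a,b))$. There is $\eta=\eta(a,b,p)>0$ such that, if $g\in W^{2,p}(\mathbb B_\rho)$ and*

$$N(D^2g)\le\eta|D^2g|+C_1(1+|Dg|)\quad\text{a.e.}, \tag{3.2}$$

*then $\|g\|_{W^{2,p}(\mathbb B_{\rho/2})}\le C(1+\|g\|_{L^p(\mathbb B_\rho)})$, with $C=C(a,b,p,\rho,C_1)$.*

*Proof.* Write $\kappa=\kappa(a,b)$. Multiplying $b$ by a positive constant changes $N$ by a bounded factor, so we may assume $\kappa^{-1/2}a\le b\le\kappa^{1/2}a$. After a linear change of variables, $(a+b)/2=I$. The eigenvalues of $d=(b-a)/2$ are then bounded in absolute value by $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $N(Y)\ge|\operatorname{tr}Y|-|d:Y|$. By Lemma 3.2,

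$$(1-\gamma(p-1))\|\Delta\varphi\|_{L^p}\le\|N(D^2\varphi)\|_{L^p}.$$

The condition $p<p_*(\kappa)$ says exactly that $\gamma(p-1)<1$. The Calderón–Zygmund inequality now gives $\|D^2\varphi\|_{L^p}\le C_2\|N(D^2\varphi)\|_{L^p}$.

Take $\eta=1/(2C_2)$ and $\varphi=\zeta g$, where $\zeta$ is a cutoff supported in $\mathbb B_\rho$. Since $N$ is Lipschitz and positively homogeneous, (3.2) gives

$$N(D^2\varphi)\le\eta|D^2\varphi|+C\big(1+(1+|D\zeta|)|Dg|+|D^2\zeta||g|\big)\quad\text{on }\operatorname{supp}\zeta.$$

The first term is absorbed. The gradient term is removed by interpolation on concentric balls, as in [17, Theorem 9.11]. ∎

For proportional costs we shall use a shear along the impulse.

**LEMMA 3.4.** *Let $a,a'$ be positive definite and $\xi\ne0$. There is a vector $\nu$ such that $\Pi=I+\xi\nu^{\mathsf T}$ is invertible and $\kappa(a,\Pi^{-1}a'\Pi^{-\mathsf T})=\kappa_{\xi^\perp}(a,a')$.*

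*Proof.* Regard the matrices as quadratic forms, and let $E=\xi^\perp$. Choose nonzero vectors $e,e'$ orthogonal to $E$ with respect to $a,a'$, respectively. Scale $e'$ so that $a'(e')/a(e)$ is one of the values of $a'/a$ on $E\setminus0$. The linear map that fixes $E$ pointwise and sends $e'$ to $e$ is invertible and has the form $I+\nu\xi^{\mathsf T}=\Pi^{\mathsf T}$. For $b=\Pi^{-1}a'\Pi^{-\mathsf T}$ and $z\in E$,

$$b(z+te)=a'(z)+t^2a'(e'),\qquad a(z+te)=a(z)+t^2a(e).$$

Thus $b/a$ has the same extreme values on $\mathbb R^n$ as $a'/a$ has on $E$. ∎

**3.2. Proof of Theorem 3.1.** We may assume $p\ge2$. It suffices to bound $u_j$ in $W^{2,p}$ near $x_0$, uniformly for large $j$. Put $a=A(x_0)$.

*Step 1. An obstacle for one destination.* Fix $\bar\xi\in\Xi(x_0)$. In case (1) let $\nu=0$. In case (2) take $\nu$ from Lemma 3.4, applied to $a$, $A(x_0+\bar\xi)$, and $\bar\xi$. Set

$$l(x)=1+\nu\cdot(x-x_0),\qquad\Pi_\xi=I+\xi\nu^{\mathsf T},\qquad b=\Pi_{\bar\xi}^{-1}A(x_0+\bar\xi)\Pi_{\bar\xi}^{-\mathsf T}.$$

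In both cases $p<p_*(\kappa(a,b))$. Let $\eta$ be given by Lemma 3.3.

Choose $0<\delta<|\bar\xi|$ so small that the following hold for $|x-x_0|\le2\delta$ and $|\xi-\bar\xi|\le\delta$: $l(x)>0$, the matrix $\Pi_\xi$ is invertible, the point $y=x+l(x)\xi$ lies in $\mathcal C$, and

$$|A(x)-a|\le\eta,\qquad|\Pi_\xi^{-1}A(y)\Pi_\xi^{-\mathsf T}-b|\le\eta. \tag{3.3}$$

Define

$$\psi_j(x)=\min_{|\xi-\bar\xi|\le\delta}\big[u_j(x+l(x)\xi)+B(l(x)\xi)\big].$$

The term $B(l(x)\xi)$ is constant in $x$ in case (1) and affine in $x$ in case (2). Hence, for each large $j$, the obstacle $\psi_j$ is of the type allowed in Lemma 2.3. Also $\psi_j\ge\mathcal Mu_j\ge u_j$. Let $g_j$ solve

$$\max\{\mathcal Lg_j-f_j,\ g_j-\psi_j\}=0\ \text{ in }\mathbb B_\delta(x_0),\qquad g_j=u_j\ \text{ on }\partial\mathbb B_\delta(x_0).$$

By comparison,

$$u_j\le g_j\le\psi_j. \tag{3.4}$$

In particular, the $g_j$ are uniformly bounded.

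*Step 2. The estimate for $g_j$.* Almost everywhere we have $A(x):D^2g_j\ge-C(1+|Dg_j|)$. On $\{g_j<\psi_j\}$ we have $|A(x):D^2g_j|\le C(1+|Dg_j|)$ a.e.

Now let $x$ be a contact point at which $g_j$ has a second order Taylor expansion, as it does almost everywhere. Let $\xi$ attain the minimum in $\psi_j(x)$, and put $y=x+l(x)\xi$. The corresponding function touches $g_j$ from above at $x$, so $D^2g_j(x)\le\Pi_\xi^{\mathsf T}D^2u_j(y)\Pi_\xi$. Therefore

$$\big(\Pi_\xi^{-1}A(y)\Pi_\xi^{-\mathsf T}\big):D^2g_j(x)\le A(y):D^2u_j(y)=(ru_j-\mu\cdot Du_j-f_j)(y)\le C,$$

by Lemma 2.2(4). Together with (3.1) and (3.3), these inequalities give (3.2) with $C_1$ independent of $j$. Thus $g_j$ is bounded in $W^{2,p}(\mathbb B_{\delta/2}(x_0))$.

*Step 3. Combining the destinations.* Cover the compact set $\Xi(x_0)$ by finitely many of the balls just constructed, say $\mathbb B_{\delta_i}(\bar\xi_i)$. Let $l^i,\psi^i_j,g^i_j$ be the associated functions.

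There is $0<\rho<\min_i\delta_i/2$ such that, for all large $j$, every $x\in\mathcal A_j\cap\mathbb B_\rho(x_0)$ and every $\xi\in\Xi_j(x)$ satisfy $\xi/l^i(x)\in\mathbb B_{\delta_i}(\bar\xi_i)$ for some $i$. Otherwise Lemma 2.2(1) and (3) would give an element of $\Xi(x_0)$ outside all the balls.

At such a point $u_j(x)=\psi_j^i(x)$, so $u_j(x)=g_j^i(x)$ by (3.4). Two $W^{2,p}$ functions have the same first and second derivatives a.e. on the set where they agree. Hence

$$|\mathcal Lu_j|\le f_j+\sum_i|\mathcal Lg_j^i|\quad\text{a.e. in }\mathbb B_\rho(x_0).$$

The right side is bounded in $L^p$, and the linear interior estimate finishes the proof. ∎

**REMARK 1.** The proof in [18] bounds $D^2u(x)$ from above by the whole Hessian at the destination, which requires a Schauder estimate. Here we use only $A(y):D^2u(y)$, which the equation controls. Neighboring points may choose very different destinations, so Lemma 3.3 need not apply to $u$ itself. The auxiliary functions $g_j^i$ let us treat one pair of matrices at a time.

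**3.3. Smooth fit.** If the exponent in Theorem 3.1 is at most $n$, the Sobolev embedding does not give $u\in C^1$. We recover this property by a growth argument of a known type for obstacles with one-sided regularity; compare [10, 15, 19].

**THEOREM 3.5.** *$u\in C^{1,\alpha}_{\rm loc}(\mathbb R^n)$ for every $\alpha\in(0,1)$.*

*Proof.* We work in a bounded set, with constants independent of large $j$. Let $\ell_x$ be the first order Taylor polynomial of $u_j$ at $x$.

For $x\in\mathcal A_j$ and $\xi\in\Xi_j(x)$, the function $u_j(\cdot+\xi)+B(\xi)$ touches $u_j$ from above at $x$. By Lemma 2.2, the points $x+\xi$ stay in a compact subset of $\{u\le\mathcal Mu-K/2\}$, near which $u_j$ is bounded in $C^{1,\alpha}$. Thus $|Du_j(x)|\le C$ and, for some $\rho_0>0$,

$$u_j\le\ell_x+C|\cdot-x|^{1+\alpha}\quad\text{in }\mathbb B_{8\rho_0}(x). \tag{3.5}$$

For $\rho\le\rho_0$, the function $v=\ell_x-u_j+C(8\rho)^{1+\alpha}$ is nonnegative in $\mathbb B_{8\rho}(x)$. With $\mathcal L_0=\mathcal L-r$, it satisfies $\mathcal L_0v\ge-C$ a.e., and $|\mathcal L_0v|\le C$ in $\mathcal C_j$. The weak Harnack inequality [17, Theorem 9.22] gives, for some $s>0$,

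$$\Big(\rho^{-n}\int_{\mathbb B_{4\rho}(x)}v^s\Big)^{1/s}\le C\rho^{1+\alpha}. \tag{3.6}$$

If $x'\in\mathcal A_j\cap\mathbb B_{2\rho}(x)$, then (3.5) at $x'$ shows that $v\ge v(x')-C\rho^{1+\alpha}$ on half of $\mathbb B_\rho(x')$. So (3.6) yields $v(x')\le m:=C\rho^{1+\alpha}$.

Choose a smooth convex function $\gamma$ with $\gamma=0$ on $(-\infty,m]$, $0\le\gamma'\le1$, and $\gamma(t)\ge t-2m$. Then $\mathcal L_0\gamma(v)\le C$ in $\mathbb B_{2\rho}(x)$. By the local maximum principle [17, Theorem 9.20] and (3.6), $v\le C\rho^{1+\alpha}$ in $\mathbb B_\rho(x)$. Hence

$$|u_j-\ell_x|\le C|\cdot-x|^{1+\alpha}\quad\text{in }\mathbb B_{\rho_0}(x). \tag{3.7}$$

Next let $x\in\mathcal C_j$ have distance $d<\rho_0/2$ from $\mathcal A_j$, attained at $x'$. Interior estimates for $u_j-\ell_{x'}$ in $\mathbb B_d(x)$ give the inequality in (3.7) on $\mathbb B_{d/2}(x)$, as well as $|Du_j(x)-Du_j(x')|\le Cd^\alpha$. Using (3.7) at $x'$, we extend the inequality to $\mathbb B_{\rho_0/2}(x)$. At points farther from $\mathcal A_j$, interior estimates apply directly. Thus $u_j$ is locally bounded in $C^{1,\alpha}$, and we let $j\to\infty$. ∎

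## 4. Sharpness of the exponent.

In this section $\mu,\sigma,r$ are arbitrary data satisfying (A1) and (A4). Only costs are constructed.

**THEOREM 4.1** (failure above the critical exponent). *Let $x_0\ne y_0$ and $p<\infty$.*

(1) *If $p>p(x_0,y_0)$, there are a Lipschitz $B$ satisfying* (A3) *and a continuous $f\ge0$, constant outside a compact set, such that $u$ is not of class $W^{2,p}$ in any neighborhood of $x_0$.*

(2) *Let $n\ge3$, let $y_0-x_0$ be parallel to the last coordinate vector $e_n$, and let $B(\xi)=K+\sum_ik_i|\xi_i|$ with given positive constants. If $p>p^\perp(x_0,y_0)$, there is such an $f$ for this $B$.*

*In both cases $x_0\in\mathcal A$, and $x_0+\Xi(x_0)$ can be confined to any prescribed neighborhood of $y_0$.*

Combining this with Theorem 3.1 answers the question of the introduction.

**COROLLARY 4.2.** *Let $\kappa=\sup_{x,y}\kappa(A(x),A(y))$. If $p<p_*(\kappa)$, then $u\in W^{2,p}_{\rm loc}(\mathbb R^n)$ for all costs satisfying* (A2) *and* (A3). *If $p>p_*(\kappa)$, this fails for some continuous $f$ and Lipschitz $B$. In particular, all finite exponents are available for all such costs if and only if $A$ is a scalar function times a constant matrix.*

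For example, take $n=3$, $\mu=0$, $r=2$, $\sigma=\operatorname{diag}(1,2+\sin x_3,1)$, and $B(\xi)=1+|\xi_1|+|\xi_2|+|\xi_3|$. Then $\kappa=9$. Every $f$ satisfying (A2) gives $u\in W^{2,p}_{\rm loc}$ for $p<3$, and each $p>3$ fails for some continuous $f$.

We prove Theorem 4.1 in three stages. We first build a periodic function with a large Hessian, which is a lower envelope of functions with small source terms. We then place those functions near $y_0$. Finally we arrange that $\mathcal M$ reassembles their envelope near $x_0$.

**4.1. A laminate and its majorants.** Let $\mathcal N$ be a compact set of positive definite $2\times2$ matrices.

**DEFINITION 1.** *A function $F\in C^\infty(\mathbb T^2)$ is $\beta$-covered if there is a family $G_{\bar x,b}\in C^\infty(\mathbb T^2)$, indexed by $\bar x\in\mathbb T^2$ and $b\in\mathcal N$ and bounded in $C^3$, such that*

$$G_{\bar x,b}\ge F,\qquad G_{\bar x,b}(\bar x)=F(\bar x),\qquad|b:D^2G_{\bar x,b}|\le\beta\ \text{ on }\mathbb T^2.$$

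Such an $F$ satisfies $b:D^2F\le\beta$ for all $b\in\mathcal N$. Elliptic estimates on the torus give $|DG_{\bar x,b}|\le C\beta$, and $DF(\bar x)=DG_{\bar x,b}(\bar x)$. Hence, if $\min F=0$,

$$\|F\|_{C^1}+\|G_{\bar x,b}\|_{C^1}\le C_{\mathcal N}\,\beta. \tag{4.1}$$

The key fact is that this property survives fast oscillations.

**LEMMA 4.3.** *Let $F$ be $\beta$-covered. Let $H$ be a continuous symmetric matrix field on $\mathbb T^2$ with $H\ge D^2F$ and $b:H\le\beta$ for all $b\in\mathcal N$. Suppose smooth functions $F_\varepsilon$ converge to $F$ in $C^1$ and satisfy $D^2F_\varepsilon\le H+o(1)I$ uniformly as $\varepsilon\to0$. Then, for any $\beta'>\beta$, $F_\varepsilon$ is $\beta'$-covered for small $\varepsilon$.*

*Proof.* Fix $(\bar x,b)$ and use coordinates centered at $\bar x$. All choices below are uniform in $(\bar x,b)$. Write $G=G_{\bar x,b}$ and $Y=D^2G(0)$. Let $H_0=H(0)+tI$, where $t\ge0$ is chosen so that $b:H_0=\beta$. Then

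$$Y\ge D^2F(0),\qquad H_0\ge H(0)\ge D^2F(0),\qquad |b:Y|\le\beta.$$

Fix $q\in C^\infty(\mathbb T^2)$ that equals $|x|^2$ in $\mathbb B_{1/4}$ and is positive away from $0$. Given $\gamma\in(0,1/4)$, there is a cutoff $\chi$, supported in $\mathbb B_\gamma$ and equal to $1$ on some $\mathbb B_\tau$, with $|x||D\chi|+|x|^2|D^2\chi|\le\gamma$. A slowly varying function of $\log|x|$ will do. For $\delta>0$ set

$$G^*=G+\tfrac12\chi(x)\,(H_0-Y)x\cdot x+\delta q.$$

Outside $\mathbb B_\gamma$ this is $G+\delta q$. Inside,

$$D^2G^*=(1-\chi)Y+\chi H_0+2\delta I+O(\gamma).$$

Choose $\delta$ small, and then $\gamma$ much smaller. By uniform continuity of $D^2F$ and $H$, we obtain

$$|b:D^2G^*|\le\tfrac12(\beta+\beta')\ \text{ on }\mathbb T^2,\qquad D^2G^*\ge D^2F+\delta I\ \text{ in }\mathbb B_\gamma,\qquad D^2G^*\ge H+\delta I\ \text{ in }\mathbb B_\tau.$$

The function $G^*-F$ vanishes at $0$ with its gradient. It is therefore at least $\delta|x|^2/2$ in $\mathbb B_\gamma$, and it is at least $\delta q$ elsewhere. So $G^*-F\ge c>0$ outside $\mathbb B_\tau$.

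Let $\ell_\varepsilon$ be the first order Taylor polynomial of $F_\varepsilon-F$ at $0$, and put $G_\varepsilon=G^*+\chi\ell_\varepsilon$. Then $G_\varepsilon\to G^*$ in $C^3$. For small $\varepsilon$ we thus have $|b:D^2G_\varepsilon|\le\beta'$ everywhere and $G_\varepsilon>F_\varepsilon$ outside $\mathbb B_\tau$. In $\mathbb B_\tau$, the difference $G_\varepsilon-F_\varepsilon$ is convex and vanishes at $0$ with its gradient, so it is nonnegative. The functions $G_\varepsilon$ form the required family. ∎

We combine this with a staircase laminate of the kind used in [13, 1].

**LEMMA 4.4.** *Let $\kappa>1$ and $p>p_*(\kappa)$. Let $a_0$ and $b_0$ be positive multiples of $\operatorname{diag}(\sqrt\kappa,1)$ and $\operatorname{diag}(1,\sqrt\kappa)$, respectively. There are compact neighborhoods $\mathcal N'$ of $a_0$ and $\mathcal N$ of $b_0$ such that, for all $\beta,\Lambda>0$, some $\beta$-covered $F$ satisfies*

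$$\min F=0,\qquad a:D^2F\ge-\beta\quad\forall a\in\mathcal N',\qquad\|D^2F\|_{L^p(\mathbb T^2)}>\Lambda.$$

*Proof. Step 1. The staircase.* Choose $\vartheta\in(\kappa^{-1/2},1)$ with $2/(1-\vartheta)<p$. Write $Y(s,t)=\operatorname{diag}(s,-t)$, and consider the convex cone

$$\mathcal K=\{Y(s,t):s,t>0,\ \vartheta\le s/t\le1/\vartheta\}.$$

On $\mathcal K$ we have $a_0:Y>0>b_0:Y$. Choose the neighborhoods so that $a:Y\ge0\ge b:Y$ for all $Y\in\mathcal K$, $a\in\mathcal N'$, and $b\in\mathcal N$. For $1<\lambda<1/\vartheta$,

$$\begin{aligned}Y(1,1)&=\pi_1Y(\lambda,1)+(1-\pi_1)Y(\vartheta,1),&\pi_1&=\frac{1-\vartheta}{\lambda-\vartheta},\\ Y(\lambda,1)&=\pi_2Y(\lambda,\lambda)+(1-\pi_2)Y(\lambda,\vartheta\lambda),&\pi_2&=\frac{1-\vartheta\lambda}{\lambda(1-\vartheta)}.\end{aligned} \tag{4.2}$$

All these matrices lie in $\mathcal K$. At $\lambda=1$ the product $\pi_1\pi_2$ equals $1$ and has derivative $-2/(1-\vartheta)$. We can therefore fix $\lambda$ with $\lambda^p\pi_1\pi_2>1$.

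*Step 2. One splitting.* Call $F$ *$\beta$-good* if it is $\beta$-covered and $a:D^2F\ge-\beta$ for all $a\in\mathcal N'$. Suppose $F$ is $\beta$-good and $D^2F\equiv Y$ on an open set $\Omega\subset(0,1)^2$. Suppose also that $Y=\pi Y'+(1-\pi)Y''$, where $0<\pi<1$ and $Y',Y''\in\mathcal K$ differ by a multiple of $E_i=e_ie_i^{\mathsf T}$.

Mollify a periodic step function of mean zero and integrate twice. This gives a smooth $1$-periodic $h$ such that $Y+h''E_i$ stays in the segment $[Y',Y'']$ and equals $Y'$ on an open interval of length as close to $\pi$ as we wish. Let $\theta$ be a cutoff supported in $\Omega$ and equal to $1$ on an open subset of nearly full measure. Put

$$F_\varepsilon=F+\varepsilon^2\theta(x)h(x_i/\varepsilon),\qquad H=D^2F+\theta\,(\max h'')E_i.$$

Then $D^2F_\varepsilon=D^2F+\theta h''(x_i/\varepsilon)E_i+O(\varepsilon)$. On $\Omega$, both $H$ and $D^2F+\theta h''E_i$ lie in $[Y',Y'']\subset\mathcal K$. Off $\Omega$ both equal $D^2F$. By Lemma 4.3, for any $\beta'>\beta$ the function $F_\varepsilon$ is $\beta'$-good when $\varepsilon$ is small. Moreover, $D^2F_\varepsilon\equiv Y'$ on an open subset of $\Omega$ whose measure can be made arbitrarily close to $\pi|\Omega|$.

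*Step 3. Iteration.* Start with a smooth periodic $F_0$ whose Hessian is $Y(1,1)$ on a disc $\Omega_0\subset(0,1)^2$. It is $\beta_0$-good for some $\beta_0$, with $G_{\bar x,b}=F_0$. Apply Step 2 a total of $2m$ times, using (4.2) and its multiples by powers of $\lambda$. We obtain a $(\beta_0+1)$-good function whose Hessian is $\lambda^mY(1,1)$ on a set of measure at least $\frac12(\pi_1\pi_2)^m|\Omega_0|$. The $L^p$ norm of this Hessian tends to infinity with $m$. Take $m$ large, multiply by $\beta/(\beta_0+1)$, and add a constant. ∎

**4.2. Placing the majorants near the destination.** Assume the hypotheses of Theorem 4.1, and put $\xi_0=y_0-x_0$. Let $E=\mathbb R^n$ in case (1) and $E=e_n^\perp$ in case (2). Let $\kappa=\kappa_E(A(x_0),A(y_0))$, so that $\kappa>1$ and $p>p_*(\kappa)$.

Diagonalize the two quadratic forms simultaneously on $E$. Let $P$ be the $2\times n$ matrix whose rows are the basis vectors with the smallest and the largest ratio. After scaling the rows, $a_0=PA(x_0)P^{\mathsf T}$ and $b_0=PA(y_0)P^{\mathsf T}$ are as in Lemma 4.4. We may assume

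$$Pe_n\in\mathbb Z^2.$$

In case (1) this is achieved by rotating the coordinates and multiplying $P$ by a scalar. In case (2) we have $Pe_n=0$, and after a reflection $\xi_0=|\xi_0|e_n$.

Fix $0<R\le|\xi_0|/30$, as small as desired, such that

$$PA(x_0+z)P^{\mathsf T}\in\mathcal N',\qquad b(z):=PA(y_0+z)P^{\mathsf T}\in\mathcal N\qquad\text{for }|z|\le10R.$$

Write $z=(z',z_n)$. Choose pairwise disjoint balls $D_m\subset\{|z'|<R/(4m)\}$ in $\mathbb R^{n-1}$, $m\ge1$. Let $\theta_m$ be a cutoff supported in $D_m$ and equal to $1$ on a smaller ball $D_m'$. Put $Q_m=D'_m\times(0,R/(4m))$, so that $Q_m\subset\mathbb B_{R/(2m)}$.

**LEMMA 4.5.** *For each $\varepsilon>0$ there are a compact set $\Gamma$ with $0\in\Gamma\subset[-6R,6R]$ and smooth functions $w_m,v_m\ge0$ on $\overline{\mathbb B}_{10R}$, vanishing for $z'\notin D_m$, with the following properties.*

(1) *The $C^1$ norms of $w_m$ and $v_m$ are at most $2^{-m}\varepsilon$, and*

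$$A(x_0+z):D^2w_m\ge-2^{-m}\varepsilon,\qquad|A(y_0+z):D^2v_m|\le2^{-m}\varepsilon.$$

(2) *$w_m(z)\le v_m(z+te_n)$ for $|z|\le R$ and $t\in\Gamma$.*

(3) *If $g\in W^{2,p}(Q_m)$ and $w_m\le g\le v_m(\cdot+te_n)$ on $Q_m$ for all $t\in\Gamma\cap[0,R]$, then $\|D^2g\|_{L^p(Q_m)}\ge m$.*

*If $Pe_n=0$, one may take $\Gamma=[-6R,6R]$.*

*Proof.* Fix $m$. Take $F$ from Lemma 4.4, with $\beta$ small and $\Lambda$ large as specified below. By weak lower semicontinuity there is $\delta>0$ such that

$$\tilde g\in W^{2,p}((0,1)^2),\quad|\tilde g-F|\le2\delta\quad\Longrightarrow\quad\|D^2\tilde g\|_{L^p}>\Lambda. \tag{4.3}$$

By (4.1) there are points $\bar x_1,\dots,\bar x_J\in\mathbb T^2$ such that every $\bar x\in\mathbb T^2$ has an index $i$ with

$$G_{\bar x_i,b}(\bar x)\le F(\bar x)+\delta\qquad\forall b\in\mathcal N. \tag{4.4}$$

Extend the list by $\bar x_{i+J}=\bar x_i$, $i\in\mathbb Z$.

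The family $G$ is bounded in $C^2$ and $b(z)$ is continuous. So there are a finite smooth partition of unity $(\omega_l)$ on $\overline{\mathbb B}_{10R}$ and matrices $b_l\in\mathcal N$ such that $|b(z):D^2G_{\bar x,b_l}|\le2\beta$ on $\mathbb T^2$, for all $\bar x$ and all $z\in\operatorname{supp}\omega_l$. Fix a cutoff $\chi$, supported in $(-1,2)$ and equal to $1$ on $[0,1]$, with $\sum_i\chi(t-2i)=1$. For a small $\rho=\rho_m$, chosen last, define

$$w_m(z)=\rho^2\theta_m(z')F(Pz/\rho),$$

$$v_m(z)=\rho^2\theta_m(z')\Big[\delta+\sum_{i,l}\chi(z_n/\rho-2i)\,\omega_l(z)\,G_{\bar x_i,b_l}(Pz/\rho)\Big].$$

*Property* (1). The $C^1$ norms are $O(\rho)$, and $A(x_0+z):D^2w_m\ge-\beta-O(\rho)$. The expression $A(y_0+z):D^2v_m$ contains three kinds of terms.

- Those in which $\theta_m$ or $\omega_l$ is differentiated are $O(\rho)$.
- The other terms in which $\chi$ is differentiated total at most $C\beta$ in absolute value, by (4.1). Here $C$ is independent of $F$.
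- Those in which both derivatives fall on $G$ total at most $2\beta$ in absolute value.

So (1) holds if $\beta$ is a small multiple of $2^{-m}\varepsilon$ and $\rho$ is small.

*Property* (3). Let $\Gamma_m=\{0,\rho,\dots,2J\rho\}$. Given $z\in Q_m$, choose $i$ as in (4.4) for $\bar x=Pz/\rho$. For some $t\in\Gamma_m$, the number $(z_n+t)/\rho$ lies in $[2i',2i'+1]$ with $i'\equiv i\pmod J$. Translation by $te_n$ does not change $Pz/\rho$ modulo $\mathbb Z^2$. Hence $v_m(z+te_n)\le w_m(z)+2\delta\rho^2$.

We shall ensure that $\Gamma_m\subset\Gamma\cap[0,R]$. Any $g$ as in (3) then satisfies

$$|g-\rho^2F(Pz/\rho)|\le2\delta\rho^2\quad\text{on }Q_m.$$

Complete $Pz$ to a linear coordinate system, and use the grid of cubes of side $\rho$ in these coordinates. For small $\rho$, the cubes contained in $Q_m$ fill at least half of it. Rescale and apply (4.3) on almost every two-dimensional slice of each cube. Fubini's theorem gives $\|D^2g\|_{L^p(Q_m)}\ge c|Q_m|^{1/p}\Lambda$, with $c=c(P,p)>0$. We choose $\Lambda$ so that this is at least $m$.

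*Property* (2). We have $v_m\ge w_m+\rho^2\delta\theta_m$, and $F(Pz/\rho)$ is smooth and $\rho$-periodic in $z_n$. So there is $\eta_m>0$ such that the inequality in (2) holds whenever $|t|\le6R$ and $\operatorname{dist}(t,\rho_m\mathbb Z)\le\eta_m$. Choose the scales inductively so that

$$\rho_{m-1}/\rho_m\in\mathbb N,\qquad\max\Gamma_m\le\min\{R/m,\eta_1,\dots,\eta_{m-1}\}.$$

Then $\Gamma=\bigcup_m\Gamma_m$ is compact, and each of its points is within $\eta_m$ of $\rho_m\mathbb Z$ for every $m$. If $Pe_n=0$, then $w_m$ does not depend on $z_n$, and (2) holds for all $|t|\le6R$. ∎

**4.3. Construction of the costs.** Put $c_0=\min\{1,1/(2|\xi_0|)\}$ in case (1), and $c_0=\min\{K/2,k_1,\dots,k_n\}$ in case (2). For $t>0$, let $\zeta_t$ be a cutoff supported in $\mathbb B_{t+R/2}$ and equal to $1$ on $\mathbb B_t$. Apply Lemma 4.5, with $\Gamma=[-6R,6R]$ in case (2). For $M\in\mathbb N$ define

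$$w^M(x_0+z)=\zeta_{R/2}(z)\sum_{m\le M}w_m(z),\qquad v^M(y_0+z)=\zeta_{3R}(z)\sum_{m\le M}v_m(z).$$

By Lemma 4.5(1), both functions take values in $[0,\varepsilon]$, and $v^M$ and $\mathcal Lv^M$ converge uniformly as $M\to\infty$. Also $\mathcal Lw^M\le C\varepsilon$, where $C$ depends only on the cutoff and on $\mathcal L$. We take $\varepsilon$ so small that $2\varepsilon<c_0$ and $C\varepsilon\le1$.

Let $S=\xi_0+\Gamma e_n$ and $O_t=\mathbb B_t(x_0)\times\mathbb B_t(y_0)$. The next lemma supplies a smooth background which favors the impulses in $S$.

**LEMMA 4.6.** *There are $\Phi\in C_c^\infty(\mathbb R^n)$ and a Lipschitz $B$ satisfying* (A3), *equal to the given cost in case* (2), *such that $Z(x,y)=\Phi(y)+B(y-x)-\Phi(x)$ satisfies*

(a) *$Z\ge c_0$ outside $O_{3R}$;*

(b) *$Z\ge c_0\operatorname{dist}(y-x,S)$ on $O_{3R}$;*

(c) *$Z=0$ if $(x,y)\in O_{2R}$ and $y-x\in S$.*

*Proof.* Let $\Phi_1=\zeta_{2R}(\cdot-x_0)-\zeta_{2R}(\cdot-y_0)$. The difference $\Phi_1(x)-\Phi_1(y)$ is at most $2$ everywhere, is at most $1$ outside $O_{3R}$, and equals $2$ on $O_{2R}$.

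*Case* (1). Take $\Phi=\Phi_1$ and $B=1+h$, where

$$h=\min\{h_1,h_2\},\qquad h_1(\xi)=L|\xi|,\qquad h_2(\xi)=1+c_0\operatorname{dist}(\xi,S).$$

Here $L$ exceeds $c_0$ and the Lipschitz constant of $\Phi$, and is so large that $h_1\ge1$ on $S$.

Since $c_0|s|\le1$ for $s\in S$, we have $c_0|\xi'|\le h(\xi')$ for all $\xi'$. Hence $h_2(\xi+\xi')\le h_2(\xi)+h(\xi')$. As $h_1$ is subadditive, so is $h$, and (A3) holds with $K=1$. Furthermore, $B=2$ on $S$, and

$$Z(x,y)\ge\min\{1,\ 2+\Phi(y)-\Phi(x)+c_0\operatorname{dist}(y-x,S)\}.$$

On $O_{3R}$ we have $c_0\operatorname{dist}(y-x,S)\le6Rc_0\le1$. Properties (a)–(c) follow.

*Case* (2). Write $\|\xi\|=\sum k_i|\xi_i|$. Truncate $-k_nx_n$ between $\pm(T-\|x\|)^+$, with $T$ large, and mollify with an even kernel. The result $\Phi_0\in C_c^\infty$ is $1$-Lipschitz for $\|\cdot\|$ and equals $-k_nx_n$ on $\mathbb B_{3R}(x_0)\cup\mathbb B_{3R}(y_0)$.

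Take $\Phi=\Phi_0+\frac K2\Phi_1$. Outside $O_{3R}$ we get $Z\ge K/2$. On $O_{3R}$ we have $y_n>x_n$, so

$$Z=\sum_{i<n}k_i|y_i-x_i|+\tfrac K2\big(2-\Phi_1(x)+\Phi_1(y)\big),$$

while $\operatorname{dist}(y-x,S)=|y'-x'|$. This gives (b) and (c). ∎

*Proof of Theorem* 4.1. *Step 1. An obstacle problem.* Define

$$\psi^M(x)=\min_{|\xi-\xi_0|\le6R}\big[Z(x,x+\xi)+v^M(x+\xi)\big]\ge0.$$

We claim that $w^M\le\psi^M$. It suffices to consider $x=x_0+z$ with $|z|<R$. Put $y=x+\xi$. If $(x,y)\notin O_{3R}$, then $Z(x,y)\ge c_0>w^M(x)$. Otherwise, let $\xi_0+te_n$ be a point of $S$ nearest to $\xi$. By Lemma 4.5(1)–(2) and (b),

$$w^M(x)\le\sum_{m\le M}v_m(z+te_n)\le v^M(y)+\varepsilon\operatorname{dist}(\xi,S)\le v^M(y)+Z(x,y).$$

This proves the claim.

Let $\phi=\zeta_R(\cdot-x_0)$. By Lemma 2.3 there is $g^M$ with

$$\max\{\mathcal Lg^M-\phi,\ g^M-\psi^M\}=0\ \text{ in }\mathbb B_{5R}(x_0),\qquad g^M=0\ \text{ on }\partial\mathbb B_{5R}(x_0).$$

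Since $\mathcal Lw^M\le\phi$, comparison gives

$$0\le w^M\le g^M\le\psi^M. \tag{4.5}$$

On $\mathbb B_{2R}(x_0)$, property (c) gives $g^M\le v^M(\cdot+\xi_0)\le\varepsilon$. Outside that ball $\mathcal Lg^M\le0$, so $g^M\le\varepsilon$ everywhere by the maximum principle. Outside $\mathbb B_{3R}(x_0)$ we have $\psi^M\ge c_0>g^M$, and therefore $\mathcal Lg^M=0$ there.

*Step 2. An exact value function.* With $\zeta=\zeta_{4R}(\cdot-x_0)$, set

$$\hat u^M=C_0+\Phi+v^M+\zeta g^M,$$

$$f^M=rC_0+\mathcal L\Phi+\mathcal Lv^M+\phi+\big[\mathcal L(\zeta g^M)-\zeta\mathcal Lg^M\big].$$

The bracket involves only $g^M$ and $Dg^M$. It is supported in $\{4R\le|x-x_0|\le9R/2\}$, where $g^M$ is bounded in $C^2$ by interior Schauder estimates. Thus each $f^M$ is Lipschitz and constant outside a fixed compact set. We can choose $C_0$, independently of $M$, so that $f^M\ge0$. By construction,

$$\mathcal L\hat u^M-f^M=\zeta(\mathcal Lg^M-\phi)\le0,$$

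with equality a.e. outside the contact set $\{g^M=\psi^M\}$.

For $(x,y)\notin O_{3R}$,

$$\hat u^M(y)+B(y-x)-\hat u^M(x)\ge c_0-2\varepsilon>0. \tag{4.6}$$

For $(x,y)\in O_{3R}$, the left side of (4.6) equals

$$Z(x,y)+v^M(y)-g^M(x)\ \ge\ \psi^M(x)-g^M(x)\ \ge\ 0.$$

So $\hat u^M\le\mathcal M\hat u^M$. If $g^M(x)=\psi^M(x)$, a minimizer $\xi$ in $\psi^M(x)$ has $Z(x,x+\xi)\le\varepsilon$. Then $(x,x+\xi)\in O_{3R}$ by (a), and so $\hat u^M(x)=\mathcal M\hat u^M(x)$. Lemma 2.4 now shows that $\hat u^M$ is the value function for $(f^M,B)$.

*Step 3. The limit.* The obstacles $\psi^M$ converge uniformly, so $g^M$ converges uniformly to some $g$. By interior estimates the bracket in $f^M$ converges uniformly as well. Hence $f^M$ converges uniformly to a continuous $f\ge0$ that is constant outside a compact set.

The value function $u$ for $(f,B)$ satisfies $|u-\hat u^M|\le r^{-1}\sup|f-f^M|$. Consequently $u=C_0+\Phi+g$ on $\mathbb B_R(x_0)$. For $z\in Q_m$ and $t\in\Gamma\cap[0,R]$, (4.5), property (c), and the disjointness of the balls $D_m$ give

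$$w_m(z)\le g(x_0+z)\le v_m(z+te_n).$$

If $u$ were of class $W^{2,p}$ near $x_0$, Lemma 4.5(3) would give $\|D^2g\|_{L^p(x_0+Q_m)}\ge m$ for all large $m$. This is impossible, since the sets $x_0+Q_m$ shrink to $x_0$.

Finally, $x_0\in\mathcal A$ by Lemma 2.2(4), and the limit of (4.6) shows that $x_0+\Xi(x_0)\subset\mathbb B_{3R}(y_0)$. ∎

**REMARK 2.** In [13, 1] a laminate produces an irregular solution of an equation whose discontinuous coefficients are chosen to fit it. Here the operator is prescribed and may be smooth, and each source term $\mathcal Lv_m$ must be uniformly small. This is why the majorants of Lemma 4.3 are needed. We have not decided what happens at the critical exponent itself, nor which moduli of continuity of $f$ restore all exponents.

## Appendix A. Proof of Lemma 2.2.

By (A2), $|f_j-f|\le\varepsilon_j+h_j$, where $\varepsilon_j\to0$ and the functions $h_j\ge0$ are bounded, vanish outside a fixed ball $\mathbb B_\rho$, and tend to $0$ in $L^n$. For the uncontrolled diffusion let

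$$s_j=\sup_x\mathbb E_x\int_0^\infty e^{-rt}h_j(X(t))\,dt<\infty.$$

By the strong Markov property, the supremum may be restricted to $\overline{\mathbb B}_\rho$. If $\tau$ is the exit time from $\mathbb B_{\rho+1}$, then $\theta=\sup_{|x|\le\rho}\mathbb E_xe^{-r\tau}<1$. Krylov's estimate $\mathbb E_x\int_0^\tau h_j(X)\,dt\le C\|h_j\|_{L^n}$ [21, section 2.2] gives $s_j\le C\|h_j\|_{L^n}+\theta s_j$. So $s_j\to0$.

Apply this bound between consecutive impulses of a policy. Its expected running costs for $f$ and $f_j$ differ by at most $\varepsilon_j/r+s_j(1+\mathbb E\sum_ie^{-r\tau_i})$. The quantity $K\,\mathbb E\sum_ie^{-r\tau_i}$ is at most either total cost. Hence

$$u\le u_j+\varepsilon_j/r+s_j(1+u_j/K),$$

and the same holds with $u$ and $u_j$ exchanged. Thus $u_j\to u$ locally uniformly. Since $u_j,u\ge0$ and $B$ is coercive, the infima in $\mathcal Mu_j$ and $\mathcal Mu$ may locally be restricted to one bounded set of impulses. This proves (1).

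In the setting of (3), $u(x)-u(x+\xi)=\lim B(\xi_j)\ge K$. So $\xi\ne0$, and the limit is $B(\xi)$. This proves (3).

The same argument, applied to minimizing sequences at a fixed $x\in\mathcal A$, shows that $\Xi(x)$ is nonempty, compact, and does not contain $0$. As in [18, Proposition 2], for $\xi\in\Xi(x)$ and any $\xi'$, (A3) gives

$$u(x+\xi)+B(\xi)\le u(x+\xi+\xi')+B(\xi)+B(\xi')-K.$$

Taking the infimum over $\xi'$ proves (2). Statement (4) follows from (1), Proposition 2.1, and [17, Theorem 9.11]. ∎

## Appendix B. Proof of Lemma 2.4.

Apply the Itô–Krylov formula [21, section 2.10] between the impulses of an admissible policy $V$. The inequalities $\mathcal L\hat u\le f$ and $\hat u\le\mathcal M\hat u$, together with the boundedness of $\hat u$, give $\hat u(x)\le J_x[V]$.

For the converse, intervene at each entrance into the closed set $\{\hat u=\mathcal M\hat u\}$, using a Borel selection of minimizers in $\mathcal M\hat u$. The same formula now gives, for every $m$,

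$$\hat u(x)=\mathbb E_x\Big(\int_0^{\tau_m}e^{-rt}f(X(t))\,dt+\sum_{i\le m}e^{-r\tau_i}B(\xi_i)+e^{-r\tau_m}\hat u(X_m)\Big),$$

where $X_m$ is the state after the $m$th impulse. Since $\hat u$ is bounded, $f\ge0$, and $B\ge K$, we get $\mathbb E\sum_ie^{-r\tau_i}<\infty$. The policy is therefore admissible, and letting $m\to\infty$ shows that its cost is $\hat u(x)$. ∎
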